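\documentclass[preprint,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\T}{\mathsf{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Eup}{\overline{\mathsf{E}}}
\newcommand{\Elo}{\underline{\mathsf{E}}}
\newcommand{\Edir}{\mathsf{E}_{\rm dir}}
\newcommand{\QEDB}{\hfill\ensuremath{\square}}

\begin{document}
\begin{frontmatter}
\title{\bf A Distribution-Free $\mathcal H_4$ Bound on MAP Detection of I.I.D.\ Inputs in Linear Networks with Gaussian Sensor Noise}
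\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies the maximum-a-posteriori (MAP) detector that decides between two i.i.d.\ laws for the input of a stable linear network, using remote sensors with white Gaussian noise. The two laws are arbitrary. We ask what signal-to-noise ratio a sensor on the input itself needs in order to match the error exponent of the remote sensors for every pair of laws. With unit noise variance, the classical data processing argument requires the squared $\mathcal H_\infty$ norm of the network. We show that the answer is instead the larger of the squared DC gain and a squared $\mathcal H_4$-type norm, up to a factor that depends only on the number of inputs. This factor tends to one when the $\mathcal H_2$ norm is small compared with the larger gain. No factor is needed for the Kullback--Leibler divergence from a Gaussian nominal input, or for the Fisher information at any nominal input. For node cutsets from which the input can be stably reconstructed, we deduce distribution-free conditions for the cutset to be at least as good as the nodes behind it. These conditions can hold even when the peak gain from the cutset to those nodes is arbitrarily large.
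\end{abstract}
\end{frontmatter}

\section{Introduction}

Faults and attacks in cyber-physical networks often appear as changes in the statistics of an input that cannot be measured where it enters \cite{PDB}. The sensors must be placed before the change is known, and an attacker has no reason to use a Gaussian signal. A designer therefore needs a way of ranking sensor locations that depends on the network and not on the input distributions.

Anguluri, Katewa, Roy and Pasqualetti \cite{AKRP} compared sensors on a node cutset with sensors behind it. For noisy sensors they treated two Gaussian problems. A change in the mean is governed by the DC gain of the network. A change in the covariance, tested with a suboptimal linear discriminant, is governed by the $\mathcal H_\infty$ norm. They left non-Gaussian inputs open \cite[Remark~3]{AKRP}. For Gaussian signals, optimal error exponents have spectral formulas \cite{STP}. For other inputs the measurements form a hidden Markov process with a continuous state, and no comparable formula is available.

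The standard tool that covers all input laws is Blackwell's comparison of experiments \cite{Bla}. In linear Gaussian models it reduces to an ordering of Gram matrices \cite{HT}, and so it leads again to the $\mathcal H_\infty$ norm (see \cite{Ky} for a recent use of this argument). It makes no use of the independence of the inputs. Two other lines of work do. Information rates of intersymbol interference channels with i.i.d.\ inputs have been compared with those of memoryless channels \cite{SOW,CS}, but these bounds concern one input law and not a test between two. Closest to our setting, Fan, Shen, Wang and Wu \cite{FSWW} estimate the law of i.i.d.\ regression coefficients. They identify the sum of the $k$-th powers of the entries of the Gram matrix as the signal strength of the $k$-th moment, and they prove lower bounds on the sample complexity of estimation. The same sums appear in our proofs. We use them to compare a network with a memoryless sensor for \emph{every} pair of laws.

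\smallskip\noindent
\textbf{Contributions:} We consider stable networks with i.i.d.\ inputs and white Gaussian sensor noise. First, we prove a data processing inequality for i.i.d.\ inputs in which the operator norm does not appear (Theorem~\ref{thm:dpi}). It holds at every horizon, for the Kullback--Leibler divergence and all Chernoff distances, and with no assumption on the input laws. It applies in cases where the remote measurements cannot be simulated from the direct ones.

Second, we study the least signal-to-noise ratio (SNR) $\rho^*$ at which a direct sensor matches the MAP error exponent of a sensor set for all pairs of laws. For a single input, unit noise variance and transfer function $T$, Theorem~\ref{thm:main} states that
\begin{align}\label{eq:intro}
\kappa\le\rho^*\le\kappa+c\,\|T\|_2^{2/3}\kappa^{2/3}\le(1+c)\kappa,
\qquad \kappa=\max\{|T(1)|^2,\|T\|_4^2\},
\end{align}
where $c$ is an absolute constant. With several inputs, $c$ depends only on their number. The lower bound comes from a change in the mean and a weak change in the covariance. Thus, up to the remainder in \eqref{eq:intro}, no i.i.d.\ problem profits more from the network than these two Gaussian problems do. The remainder can be dropped for the divergence from a Gaussian nominal input and for the Fisher information (Theorem~\ref{thm:exact}). We do not know whether it can be dropped in general.

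Third, we compare a cutset with the nodes behind it for arbitrary input laws, assuming that the input can be stably reconstructed from the cutset (Theorem~\ref{thm:cut}). We also find the exact asymptotics of $\rho^*$ along directed line networks (Proposition~\ref{prop:line}).

\smallskip\noindent
\textbf{Mathematical notation:} The Euclidean norm of a vector, matrix or tensor is $|\cdot|$, and the operator norm is $\|\cdot\|$. For a column-valued transfer function, $\|T\|_p^p$ is the average of $|T(z)|^p$ over $|z|=1$. For any transfer matrix, $\|T\|_\infty=\max_{|z|=1}\|T(z)\|$. We write $\varphi_t=\cN(0,tI)$ and $\varphi=\varphi_1$, and $*$ denotes convolution. For a random tensor, $\Var X=\E|X-\E X|^2$, and $\E[X;\Omega]=\E[X\mathbf 1_\Omega]$. The Kullback--Leibler divergence is $D(\cdot\|\cdot)$. The Chernoff distance of order $\alpha\in(0,1)$ is $B_\alpha(p,q)=-\ln\int p^\alpha q^{1-\alpha}$. Finally, $C_b^\infty$ is the set of bounded smooth functions with bounded derivatives of every order.

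\section{Preliminaries and problem setup}

We use the network model of \cite{AKRP}. A digraph with weighted adjacency matrix $G$, of spectral radius less than one, evolves as
\begin{align}\label{eq:sys}
x[k+1]=Gx[k]+\Pi w[k],\qquad y_\cJ[k]=Cx[k]+v[k],\qquad x[0]=0 .
\end{align}
The matrix $\Pi$ selects the $r$ input nodes, and $C$ selects the sensor set $\cJ$. The noise $v[k]\sim\cN(0,\sigma_v^2I)$, with $\sigma_v>0$, is white and independent of the input. The transfer matrix is $T(z)=T_\cJ(z)=C(zI-G)^{-1}\Pi$, which we assume is not identically zero. The hypotheses are
\begin{align*}
H_i:\quad w[0],\ldots,w[N-1]\ \text{are i.i.d.\ with law }P_i,\qquad i\in\{1,2\},
\end{align*}
where $P_1$ and $P_2$ are any probability laws on $\R^r$. They need not have densities or moments.

Fix nonzero priors, and let $\mathbb P_e(\cJ)$ be the error probability of the MAP detector based on $y_\cJ[1],\ldots,y_\cJ[N]$. Let $\Eup_\cJ$ and $\Elo_\cJ$ be the upper and lower limits of $-N^{-1}\ln\mathbb P_e(\cJ)$ as $N\to\infty$.

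Our benchmark is the \emph{direct sensor with SNR $\rho$}, which records $\sqrt\rho\,w[k]$ in standard white Gaussian noise. When $w[k]\sim P$, let $P^{(\rho)}$ be the law of one such sample. By Chernoff's theorem \cite{Che}, the MAP error exponent for i.i.d.\ samples from $p$ or $q$ is $\sup_\alpha B_\alpha(p,q)$. Hence the direct sensor has exponent
\begin{align*}
\Edir(\rho)=\sup_{0<\alpha<1}B_\alpha\big(P_1^{(\rho)},P_2^{(\rho)}\big),
\end{align*}
which is nondecreasing in $\rho$.

\begin{definition}{\bf\textit{(Equivalent SNR)}}
The equivalent SNR $\rho^*(\cJ)$ is the infimum of all $\rho>0$ such that $\Eup_\cJ\le\Edir(\rho)$ for every pair $(P_1,P_2)$.
\end{definition}

It is convenient to allow any real matrix $F=[F_1\ \cdots\ F_N]$ whose blocks $F_i$ have $r$ columns. We write $P^F$ for the law of
\begin{align}\label{eq:linear}
Y=Fw+n=\sum_{i=1}^NF_iw_i+n,\qquad w_i\overset{\rm i.i.d.}{\sim}P,\quad n\sim\varphi\ \text{independent of }w .
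\end{align}
The measurements in \eqref{eq:sys}, divided by $\sigma_v$, have this form. The $(k,i)$ block of the \emph{network matrix} $F$ is $K_{k-i}$, where $K_l=\sigma_v^{-1}CG^l\Pi$ for $l\ge0$ and $K_l=0$ for $l<0$.

We recall the classical comparison \cite{HT}. If $F^\T F\preceq\widehat F^\T\widehat F$, then $F=A\widehat F$ with $\|A\|\le1$. One can then simulate $Fw+n$ from $\widehat Fw+\widehat n$, by applying $A$ and adding noise with covariance $I-AA^\T$. Consequently
\begin{align}\label{eq:blackwell}
\rho^*(\cJ)\le\sigma_v^{-2}\|T\|_\infty^2 .
\end{align}
The next example shows that Gaussian problems point to smaller gains.

\begin{example}
Let $r=1$, $\sigma_v=1$ and $P_1=\delta_0$. If $P_2=\delta_m$, the network has exponent $m^2|T(1)|^2/8$ and the direct sensor has exponent $m^2\rho/8$. If $P_2=\cN(0,s)$ with $s$ small, the two exponents are $s^2\|T\|_4^4/16$ and $s^2\rho^2/16$ to leading order. A narrow resonance contributes little here, because a white input puts little power into it. The question is whether some non-Gaussian pair can exploit the resonance better. \QEDB
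\end{example}

\section{Detection performance of the MAP detector}

We first introduce the relevant gains. We then state the finite-horizon inequality and its consequence for the MAP detector. All proofs are in the Appendix.

\begin{definition}{\bf\textit{(Gains)}}\label{def:gains}
For a matrix $F$ as in \eqref{eq:linear}, let
\begin{align*}
g(F)=\max_i\|F_i\|^2,\qquad
\kappa_1(F)=\frac1N\Big\|\sum_iF_i\Big\|^2,\qquad
\kappa_2(F)=\frac1{\sqrt N}\Big\|\sum_iF_i\otimes F_i\Big\|,
\end{align*}
and $\kappa(F)=\max\{g(F),\kappa_1(F),\kappa_2(F)\}$. For a sensor set, let $\Gamma_l=\sum_sK_s^\T K_{s+l}$ for $l\in\mathbb Z$, let
\begin{align*}
g(\cJ)=\|\Gamma_0\|,\qquad
\kappa_1(\cJ)=\sigma_v^{-2}\|T(1)\|^2,\qquad
\kappa_2(\cJ)=\Big\|\sum_{l\in\mathbb Z}\Gamma_l\otimes\Gamma_l\Big\|^{1/2},
\end{align*}
and let $\kappa(\cJ)=\max\{\kappa_1(\cJ),\kappa_2(\cJ)\}$.
\end{definition}

For $r=1$, Parseval's identity gives $g(\cJ)=\sigma_v^{-2}\|T\|_2^2$ and $\kappa_2(\cJ)=\sigma_v^{-2}\|T\|_4^2$. For any $r$ and $l\ge0$ we have $\Gamma_l=\sigma_v^{-2}\Pi^\T W_oG^l\Pi$, where $W_o$ is the observability Gramian. The matrices in Definition~\ref{def:gains} can thus be found by solving linear equations.

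\begin{proposition}{\bf\textit{(Limits of the gains)}}\label{prop:limits}
We have $g(\cJ)\le\kappa_2(\cJ)$. As $N\to\infty$, the gains $g,\kappa_1,\kappa_2,\kappa$ of the network matrix converge to those of $\cJ$.
\end{proposition}

\begin{theorem}{\bf\textit{(Data processing for i.i.d.\ inputs)}}\label{thm:dpi}
There is a constant $c_r$, depending only on $r$, with the following property. Let $F$ be any matrix as in \eqref{eq:linear}, let $P_1,P_2$ be any laws on $\R^r$, and let $\rho>0$ satisfy
\begin{align}\label{eq:cond}
\rho\ge\kappa(F)+c_r\,g(F)^{1/3}\kappa(F)^{2/3}.
\end{align}
For every law $\xi$ on $\R^r$ such that both divergences $D(\xi\|P_i^{(\rho)})$ are finite, there is a law $M$ on $\R^r$ such that
\begin{align}\label{eq:middle}
D\big(M^F\|P_i^F\big)\le N\,D\big(\xi\|P_i^{(\rho)}\big)\qquad\text{for both }i=1,2 .
\end{align}
In particular, for all $\alpha\in(0,1)$,
\begin{align}\label{eq:dpi}
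D\big(P_1^F\|P_2^F\big)\le N\,D\big(P_1^{(\rho)}\|P_2^{(\rho)}\big),\qquad
B_\alpha\big(P_1^F,P_2^F\big)\le N\,B_\alpha\big(P_1^{(\rho)},P_2^{(\rho)}\big).
\end{align}
\end{theorem}

Condition \eqref{eq:cond} allows $\|F\|^2/\rho$ to be arbitrarily large. No Toeplitz structure is assumed, so the theorem also covers time-varying networks and sensor schedules. We now state the main result.

\begin{theorem}{\bf\textit{(Equivalent SNR of a sensor set)}}\label{thm:main}
Let $c_r'=2+2c_r$ and
\begin{align*}
\overline\rho(\cJ)=\kappa(\cJ)+c_r'\,g(\cJ)^{1/3}\kappa(\cJ)^{2/3}.
\end{align*}
\begin{enumerate}
\item For every pair $(P_1,P_2)$, we have $\Eup_\cJ\le\Edir(\overline\rho(\cJ))$.
\item For every $\rho<\kappa(\cJ)$, there are Gaussian laws $P_1,P_2$, possibly degenerate, with $\Elo_\cJ>\Edir(\rho)$.
\end{enumerate}
Hence $\kappa(\cJ)\le\rho^*(\cJ)\le\overline\rho(\cJ)\le(1+c_r')\,\kappa(\cJ)$.
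\end{theorem}

The constant does not depend on the number of nodes or sensors, the edge weights, the stability margin or the noise level. We have not optimized it, and the value given by the proof is large. It has no effect on the leading term when $g(\cJ)/\kappa(\cJ)\to0$, since then $\rho^*(\cJ)/\kappa(\cJ)\to1$. This happens for sharp resonances and for distant sensors in a cascade (Sections~\ref{sec:line} and~\ref{sec:example}).

In two settings the comparison holds with no remainder. For a law $Q$ and a bounded function $h$ with $\int h\,dQ=0$, let $Q_\theta=(1+\theta h)Q$. Let $J_F$ and $J_\rho$ be the Fisher informations at $\theta=0$ of the families $Q_\theta^F$ and $Q_\theta^{(\rho)}$.

\begin{theorem}{\bf\textit{(Comparison without remainder)}}\label{thm:exact}
Let $F$ be any matrix as in \eqref{eq:linear}, and let $\rho\ge\kappa(F)$, $\rho>0$.
\begin{enumerate}
\item If $Q$ is Gaussian, possibly degenerate, and $P$ is arbitrary, then $D(P^F\|Q^F)\le N\,D(P^{(\rho)}\|Q^{(\rho)})$.
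\item For every $Q$ and $h$ as above, $J_F\le NJ_\rho$.
\end{enumerate}
Each statement fails for every $\rho<\max\{\kappa_1(F),\kappa_2(F)\}$.
\end{theorem}

Part 1 covers the common security model in which the ambient input is Gaussian and the attacked input is i.i.d.\ with any law. Part 2 covers weak changes of any ambient input.

\begin{remark}{\bf\textit{(Idea of the proof)}}
We add the sensor noise gradually while moving the input law along a path, and we charge the motion against the dissipation caused by the noise. This scheme is familiar from F\"ollmer's entropy formula \cite{Fol,Leh} and from reverse transport inequalities \cite{BGL,AC}. Two further steps are needed here. First, if the inputs are i.i.d.\ at every point of the path, then Hoeffding's projection \cite{Hoe} bounds the cost through the gains of Definition~\ref{def:gains} (Lemmas~\ref{lem:proj} and~\ref{lem:dyn}). Second, the optimal path for the direct sensor need not be generated by input laws at all. We construct a path of true input laws whose cost is small enough (Lemma~\ref{lem:path}). The remainder in \eqref{eq:cond} comes from this second step. \QEDB
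\end{remark}

\section{Network analysis of the MAP detector}

As in \cite{AKRP}, let the nodes be split into a source set containing the inputs, a node cutset $\cC$, and a partitioned set $\cP$. Every path from the source set to $\cP$ passes through $\cC$. The states of $\cP$ then obey $x_p[k+1]=G_{pp}x_p[k]+G_{pc}x_c[k]$, so that
\begin{align*}
T_\cP(z)=T_s(z)T_\cC(z),\qquad T_s(z)=(zI-G_{pp})^{-1}G_{pc}.
\end{align*}
We say that $\cC$ \emph{dominates} $\cP$ if $\Elo_\cC\ge\Eup_\cP$ for every pair $(P_1,P_2)$.

\subsection{Cutset versus partitioned set}

\begin{theorem}{\bf\textit{(Cutset comparison for arbitrary input laws)}}\label{thm:cut}\leavevmode
\begin{enumerate}
\item Suppose that $W(z)T_\cC(z)=z^{-d}I_r$ for some delay $d$ and some stable causal rational filter $W$. If $\overline\rho(\cP)\le\sigma_v^{-2}\|W\|_\infty^{-2}$, then $\cC$ dominates $\cP$.
\item If $\kappa(\cP)>\min\{\overline\rho(\cC),\,\sigma_v^{-2}\|T_\cC\|_\infty^2\}$, then $\Elo_\cP>\Eup_\cC$ for some pair of Gaussian laws.
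\end{enumerate}
\end{theorem}

For one input and one cutset node, the conditions can be written in terms of $T_s$.

\begin{corollary}{\bf\textit{(Single cutset node)}}\label{cor:siso}
Let $r=1$, and let $\cC$ be a single node. Assume that $T_\cC$ has no finite zeros in $|z|\ge1$ and that $G_{pp}$ has no eigenvalues on $|z|=1$. Let
\begin{align*}
\chi=\frac{\max_{|z|=1}|T_\cC(z)|^2}{\min_{|z|=1}|T_\cC(z)|^2},\qquad
\kappa_s=\max\{|T_s(1)|^2,\|T_s\|_4^2\}.
\end{align*}
If $\kappa_s+c_1'\|T_s\|_2^{2/3}\kappa_s^{2/3}\le1/\chi$, then $\cC$ dominates $\cP$. If $\kappa_s>\chi$, then it does not.
\end{corollary}

When $T_\cC$ is a scaled delay we have $\chi=1$, and the two conditions differ only by the remainder term.

\begin{remark}{\bf\textit{(Relation to the peak gain)}}
The sufficient condition in Corollary~\ref{cor:siso} complements the condition $\|T_s\|_\infty\le1$ of \cite[Theorem~4.4]{AKRP}. Neither implies the other. If $G$ is entrywise non-negative, then $\|T\|_\infty=\|T(1)\|$, so \eqref{eq:blackwell} and Theorem~\ref{thm:main} give $\rho^*(\cJ)=\kappa_1(\cJ)$. A gap between the equivalent SNR and the peak gain therefore requires some negative weights. \QEDB
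\end{remark}

\subsection{Single input single output line networks}\label{sec:line}

Theorem~\ref{thm:main} becomes exact as a sensor moves away from the input through identical stages.

\begin{proposition}{\bf\textit{(Distant sensors)}}\label{prop:line}
Let $r=1$. Suppose that node $d$ has transfer function $T_d=\beta H^d$, where $\beta\ne0$ and $H$ is a stable scalar rational function whose modulus is not constant on $|z|=1$. Then $\rho^*(\{d\})/\kappa(\{d\})\to1$ as $d\to\infty$. In particular, consider the directed line driven at node $1$, with forward weights $c\neq0$ and self-loops of weight $-a$, where $0<a<1$. Then
\begin{align}\label{eq:line}
\rho^*(\{d\})=(1+o(1))\,\frac{\|T_d\|_\infty^2}{\sigma_v^2}\left(\frac{(1-a)^2}{8\pi a\,d}\right)^{1/4}.
\end{align}
\end{proposition}

For $c=1-a$, all nodes of this line have the same peak gain, while the equivalent SNR decays as $d^{-1/4}$.

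\section{An illustrative example}\label{sec:example}

Let a scalar input reach a cutset node through a directed path with unit weights. Let the cutset node feed one further node, through an edge of weight $c$, and give that node a self-loop of weight $-a$ with $0<a<1$. Then $\chi=1$ and $T_s(z)=c/(z+a)$. The autocorrelation of the impulse response of $T_s$ is $c^2(-a)^{|l|}/(1-a^2)$. Fix $\theta>0$ and choose $c^2=\theta(1-a^2)^{3/2}(1+a^2)^{-1/2}$. As $a\to1$,
\begin{align*}
\|T_s\|_4^2=\theta,\qquad |T_s(1)|^2\to0,\qquad
\|T_s\|_2^2=\theta\sqrt{\frac{1-a^2}{1+a^2}}\to0,\qquad
\|T_s\|_\infty^2\sim\frac{2\theta}{\sqrt{1-a}}\to\infty .
\end{align*}
By Corollary~\ref{cor:siso}, the threshold is exactly $\theta=1$. For $\theta>1$, the downstream node is strictly better for some Gaussian pair. For $\theta<1$ and $a$ close enough to one, the cutset is at least as good for every pair of i.i.d.\ laws and every noise level.

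In the second case the linear discriminant formula of \cite[Lemma~3.4]{AKRP}, which depends on the peak gain, ranks the two nodes in the opposite order. Moreover, for testing the zero input against $w[k]=(-1)^k$, the downstream exponent is $\|T_s\|_\infty^2$ times the cutset exponent. So the downstream measurements cannot be simulated from those of the cutset by a rule valid for all inputs, and the i.i.d.\ assumption cannot be dropped.

\section{Conclusion}

For stable networks with white Gaussian sensor noise and arbitrary i.i.d.\ inputs, we showed that the DC gain and an $\mathcal H_4$-type norm determine the equivalent SNR of a sensor set, up to a factor depending only on the number of inputs. The factor tends to one when the $\mathcal H_2$ norm is comparatively small. Two questions remain open. The first is whether $\rho^*(\cJ)=\kappa(\cJ)$ always holds, as Theorem~\ref{thm:exact} suggests. The second is to find sharp conditions for cutsets from which the input cannot be stably reconstructed.

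\setcounter{theorem}{0}\renewcommand{\thetheorem}{A.\arabic{theorem}}
\section*{APPENDIX}

We use the Donsker--Varadhan formula \cite{DE},
\begin{align}\label{eq:DV}
D(p\|q)=\sup_f\Big\{\int f\,dp-\ln\int e^f\,dq\Big\},
\end{align}
where the supremum may be taken over bounded measurable $f$ or over $f\in C_b^\infty$. We also use the identity
\begin{align}\label{eq:var}
B_\alpha(p,q)=\min_\xi\big\{\alpha D(\xi\|p)+(1-\alpha)D(\xi\|q)\big\}
\end{align}
for positive densities $p,q$, where the minimum is attained at $\xi\propto p^\alpha q^{1-\alpha}$ \cite{vEH}.

\medskip\noindent{\it Proof of Proposition~\ref{prop:limits}:}
Let $x$ be a unit top eigenvector of $\Gamma_0$. Testing on $x\otimes x$ gives $\kappa_2(\cJ)^2\ge\sum_l(x^\T\Gamma_lx)^2\ge g(\cJ)^2$. By stability, $\|K_l\|=O(\vartheta^l)$ for some $\vartheta<1$. For $i\ge j$ we have $F_i^\T F_j=\sum_{s=0}^{N-i}K_s^\T K_{s+i-j}$, which differs from $\Gamma_{i-j}$ by $O(\vartheta^{2(N-i)+(i-j)})$. These errors have a bounded sum. Hence
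\begin{align}\label{eq:gram}
\frac1N\sum_{i,j}(F_i^\T F_j)^{\otimes k}\to\sum_l\Gamma_l^{\otimes k},\qquad k=1,2 .
\end{align}
The left side has norm $\kappa_k(F)^k$, and $\sum_l\Gamma_l=\sigma_v^{-2}T(1)^\T T(1)$. Finally, $g(F)=\|F_1^\T F_1\|\to\|\Gamma_0\|$. \QEDB

\medskip
In the next four lemmas, $F\ne0$ is a fixed matrix, $g=g(F)$ and $\kappa=\kappa(F)$. We set
\begin{align*}
\gamma_1=\kappa,\qquad\gamma_k=\kappa^2g^{k-2}\quad(k\ge2).
\end{align*}

\begin{lemma}{\bf\textit{(Tensor gains)}}\label{lem:tensor}
For all $k\ge1$, $\|\sum_iF_i^{\otimes k}\|^2\le N\gamma_k$. Moreover, there is a real matrix $X\succeq0$ with $|X|=1$ and $|\sum_iF_iXF_i^\T|^2=N\kappa_2(F)^2$.
\end{lemma}

\noindent{\it Proof:}
The case $k=1$ holds by definition. Let $k\ge2$ and $A_{ij}=F_i^\T F_j$, so that $\|A_{ij}\|\le g$. The Gram matrix of $\sum_iF_i^{\otimes k}$ is $\Phi_k=\sum_{i,j}A_{ij}^{\otimes k}\succeq0$. We have $\operatorname{tr}\Phi_k^p=\sum_A(\operatorname{tr}A)^k$, where $A$ runs over all products of $p$ of the matrices $A_{ij}$. Since $|\operatorname{tr}A|\le rg^p$, it follows that $\operatorname{tr}\Phi_k^p\le(rg^p)^{k-2}\operatorname{tr}\Phi_2^p$. Taking $p$-th roots and letting $p\to\infty$ gives $\|\Phi_k\|\le g^{k-2}\|\Phi_2\|\le N\gamma_k$.

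Now view $\Phi_2$ as the map $X\mapsto\sum_{i,j}A_{ij}XA_{ij}^\T$. It preserves Hermitian matrices, so its top eigenvalue has a Hermitian eigenvector. Write this eigenvector as $X_+-X_-$, in terms of its positive and negative parts. The map also preserves positive semidefiniteness, so $\langle X_+,\Phi_2X_-\rangle\ge0$. Hence $X_++X_-$ has at least the same Rayleigh quotient and is also a top eigenvector. Its real part, normalized, is the required $X$. \QEDB

\medskip
For bounded $f$ and $\bar f=f*\varphi_t$, the Hermite expansion of $f(x+\sqrt t\,\cdot)$ has coefficients $t^{k/2}\nabla^k\bar f(x)/k!$. Therefore
\begin{align}\label{eq:hermite}
\E f(x+\sqrt t\,n)^2=\sum_{k\ge0}\frac{t^k}{k!}|\nabla^k\bar f(x)|^2 .
\end{align}
For a law $\mu$ and a smooth function $\Psi$ on $\R^r$, define
\begin{align}\label{eq:energy}
\cI_{t,\mu}(\Psi)=\sum_{k\ge1}\frac{t^{k-1}}{(k-1)!}
\left[\frac{|\E_\mu\nabla^k\Psi|^2}{\gamma_k}+\frac{\Var_\mu\nabla^k\Psi}{g^k}\right].
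\end{align}

\begin{lemma}{\bf\textit{(Projection on one input)}}\label{lem:proj}
Let the $w_i$ be i.i.d.\ with law $\mu$, let $t>0$, and let $V$ be bounded and measurable. Put $\bar V=V*\varphi_t$, $\Xi_k=\nabla^k\bar V(Fw)$, and
\begin{align*}
\Psi=\frac1N\sum_i\Psi_i,\qquad\Psi_i(u)=\E\,\bar V\Big(F_iu+\sum_{j\ne i}F_jw_j\Big).
\end{align*}
Then $\Psi=\psi*\varphi_{t/g}$ for a bounded $\psi$, and
\begin{align}\label{eq:proj}
N\Var_\mu\nabla^k\Psi\le g^k\Var\Xi_k\quad(k\ge0),\qquad
N|\E_\mu\nabla^k\Psi|^2\le\gamma_k|\E\,\Xi_k|^2\quad(k\ge1).
\end{align}
If $V\in C_b^\infty$, then $\psi\in C_b^\infty$ and $N\,\cI_{t,\mu}(\Psi)\le\E|\nabla V(Fw+\sqrt t\,n)|^2$.
\end{lemma}

\noindent{\it Proof:}
The vector $\sqrt t\,n$ has the law of $F_iz+n_i$, where $z\sim\varphi_{t/g}$ and $n_i\sim\cN(0,t(I-F_iF_i^\T/g))$ are independent. So we may take $\psi(u)=N^{-1}\sum_i\E V(F_iu+\sum_{j\ne i}F_jw_j+n_i)$.

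Next, $\nabla^k\Psi_i(w_i)=(F_i^\T)^{\otimes k}\,\E[\Xi_k|w_i]$. Thus $N\E_\mu\nabla^k\Psi=(\sum_iF_i^{\otimes k})^\T\E\,\Xi_k$, and Lemma~\ref{lem:tensor} gives the second bound in \eqref{eq:proj}. The tensors $\E[\Xi_k|w_i]-\E\,\Xi_k$ are projections of $\Xi_k-\E\,\Xi_k$ on mutually orthogonal subspaces. With the convexity of the variance, this gives
\begin{align*}
N\Var_\mu\nabla^k\Psi\le\sum_i\Var_\mu\nabla^k\Psi_i\le g^k\sum_i\Var\E[\Xi_k|w_i]\le g^k\Var\Xi_k .
\end{align*}
Finally, \eqref{eq:hermite} applied to the components of $\nabla V$ shows that $\E|\nabla V(Fw+\sqrt t\,n)|^2=\sum_{k\ge1}t^{k-1}\E|\Xi_k|^2/(k-1)!$. \QEDB

\medskip
Call a path of probability laws $(\mu_t)$ \emph{regular} if, for each $\Psi\in C_b^\infty$, the function $t\mapsto\int\Psi\,d\mu_t$ is continuous and piecewise $C^1$, with derivative bounded by a constant times $\|\Psi\|_{C^2}$. The finitely many pieces and the constant must not depend on $\Psi$. We denote the derivative by $\langle\Psi,\dot\mu_t\rangle$. Regularity is preserved by continuous, piecewise $C^1$ translations and changes of time.

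\begin{lemma}{\bf\textit{(Cost of a path)}}\label{lem:dyn}
Let $(\mu_t)_{0\le t\le1}$ be regular, and let $\omega$ be integrable. Suppose that, for all but finitely many $t\in(0,1)$ and all $\Psi=\psi*\varphi_{t/g}$ with $\psi\in C_b^\infty$,
\begin{align*}
\langle\Psi,\dot\mu_t\rangle\le\tfrac12\cI_{t,\mu_t}(\Psi)+\omega(t).
\end{align*}
Then, for every law $Q$,
\begin{align*}
D(\mu_1^F\|Q^F)\le N\Big[D(\mu_0\|Q)+\int_0^1\omega(t)\,dt\Big].
\end{align*}
\end{lemma}

\noindent{\it Proof:}
Fix $f\in C_b^\infty$ and let $V_t=\ln(e^f*\varphi_{1-t})$. This function and each of its derivatives are bounded uniformly in $t$, and $\partial_tV_t+\frac12\Delta V_t=-\frac12|\nabla V_t|^2$. Let $U(t)=\E V_t(Fw+\sqrt t\,n)$, where the $w_i$ are i.i.d.\ with law $\mu_t$. Let $\Psi_t$ be given by Lemma~\ref{lem:proj} for $V_t$ and $\mu_t$. Regularity permits us to differentiate the $N$ factors of $\mu_t^{\otimes N}$ one at a time. This gives
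\begin{align*}
U'(t)=-\tfrac12\E|\nabla V_t(Fw+\sqrt t\,n)|^2+N\langle\Psi_t,\dot\mu_t\rangle\le N\omega(t).
\end{align*}
Now $U(1)=\int f\,d\mu_1^F$. Applying \eqref{eq:DV} to $\mu_0^{\otimes N}$, $Q^{\otimes N}$ and the function $V_0(Fw)$ gives $U(0)\le ND(\mu_0\|Q)+\ln\int e^f\,dQ^F$. Combine these facts and take the supremum over $f$. \QEDB

\medskip
We now construct the path. Let $L=32$. Assume that
\begin{align}\label{eq:small}
\kappa+K g^{1/3}\le1,
\end{align}
where the constant $K\ge L$ depends only on $r$ and is fixed in Lemma~\ref{lem:path}. Put $\varepsilon=g^{1/6}$ and $\tau=g/\varepsilon=g^{5/6}$. Then $\varepsilon^2\le1/2$ and $\tau\le1/K\le1/L$.

Let $\mathcal A$ be the translation-invariant class of functions obtained by convolving a bounded function with $\varphi_L$. For $\Psi\in\mathcal A$, a vector $a$ and a symmetric matrix $b$, define $S\ge0$ by
\begin{align}\label{eq:S}
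S(x)^2=L|\nabla\Psi(x)-a|^2+\frac{L^2}2|\nabla^2\Psi(x)-b|^2+\sum_{k\ge3}\frac{L^k}{k!}|\nabla^k\Psi(x)|^2 .
\end{align}
The function $S$ is bounded, by \eqref{eq:hermite}. Write $\|S\|_\mu$ for its norm in $L^2(\mu)$. With the choice $a=\E_\mu\nabla\Psi$ and $b=\E_\mu\nabla^2\Psi$, let
\begin{align*}
[\Psi]_\mu^2=\frac{|b|^2}{\kappa^2}+\frac{\|S\|_\mu^2}{L^3\tau}.
\end{align*}
We claim that
\begin{align}\label{eq:lower}
\cI_{t,\mu}(\Psi)\ge\frac{|a|^2}{\kappa}+t\,[\Psi]_\mu^2\qquad\text{for }\varepsilon\le t\le1 .
\end{align}
Indeed, the mean terms with $k=1,2$ in \eqref{eq:energy} are $|a|^2/\kappa$ and $t|b|^2/\kappa^2$. The variance terms with $k=1,2$ have weights at least $t/\tau$. For $k\ge3$, both $\gamma_k$ and $g^k$ are at most $g^{k-2}$, and $t^{k-1}/g^{k-2}\ge t\tau^{2-k}\ge tL^{k-3}/\tau$. This proves \eqref{eq:lower}.

\begin{lemma}{\bf\textit{(A short path of input laws)}}\label{lem:path}
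There is $K=K(r)\geq L$ such that the following holds under \eqref{eq:small}. Let $u,Z,u',Z'$ be random vectors in $\R^r$ with $u+Z=u'+Z'$ and $\E Z=\E Z'=0$. Let $\pi,\pi'$ be the laws of $u,u'$. Assume that
\begin{align*}
R=D(\law(u,Z)\|\pi\otimes\varphi)\qquad\text{and}\qquad R'=D(\law(u',Z')\|\pi'\otimes\varphi)
\end{align*}
are finite and not both zero. Then there are a regular path $(\nu_s)$ from $\pi$ to $\pi'$ and a piecewise continuous function $\sigma$, bounded above and away from zero, such that
\begin{align*}
|\langle\Psi,\dot\nu_s\rangle|\le\sigma(s)\,[\Psi]_{\nu_s}\quad\text{for all }\Psi\in\mathcal A,
\qquad\int\sigma(s)\,ds\le(1-\varepsilon^2)\big(\sqrt R+\sqrt{R'}\big).
\end{align*}
\end{lemma}

\noindent{\it Proof:}
Below, $c$ denotes constants that depend only on $r$. Let $\bar R=R+R'$ and $d=u'-u=Z-Z'$, so that $\E d=0$.

Since $D(\law Z\|\varphi)\le R$, the vector $Z$ has finite second moments. Let $\lambda_j$ be the eigenvalues of $\E ZZ^\T$, and let $\eta=|\E ZZ^\T-I|$. Gaussian laws maximize entropy for a given covariance, and $\lambda-1-\ln\lambda\ge(\lambda-1)^2/(2\max\{1,\lambda\})$. Hence $R\ge\frac12\sum_j(\lambda_j-1-\ln\lambda_j)\ge\eta^2/(4+4\eta)$, which gives
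\begin{align}\label{eq:cov}
|\E ZZ^\T-I|\le2\sqrt R+4R .
\end{align}
The same holds for $Z'$ and $R'$. In particular, $\E|d|^2\le c_0(1+\bar R)$ with $c_0=c_0(r)$. Let $R_0=8c_0L^3\tau$, and take $K\ge8c_0L^3$, so that $R_0\le1$.

\smallskip
{\bf step 1)} \emph{The case $\bar R\ge R_0$.} Let $\nu_s$ be the law of $u+sd$ for $0\le s\le1$. Since $\E d=0$,
\begin{align*}
|\langle\Psi,\dot\nu_s\rangle|=\big|\E[(\nabla\Psi(u+sd)-a)\cdot d]\big|
\le\sqrt{2c_0\bar R/R_0}\;\|S\|_{\nu_s}\le\tfrac12\sqrt{\bar R}\,[\Psi]_{\nu_s}.
\end{align*}
So $\sigma=\frac12\sqrt{\bar R}$ works. From now on, $\bar R<R_0\le1$.

\smallskip
{\bf step 2)} \emph{Three events.} Let $\ell$ be the density of $(u,Z)$ with respect to $\pi\otimes\varphi$, and define $\ell'$ likewise. Let $\ell^*=\max\{\ell(u,Z),\ell'(u',Z')\}$ and $\zeta=\max\{|Z|,|Z'|\}$. Split the sample space into
\begin{align*}
\Omega_0=\{\ell^*\le e^2\},\qquad
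\Omega_1=\{e^2<\ell^*<e^{\zeta^2/8}\},\qquad
\Omega_2=(\Omega_0\cup\Omega_1)^c .
\end{align*}
We have $R=\int(\ell\ln\ell-\ell+1)\,d\pi\,d\varphi$. The integrand is at least $\frac12\ell\ln\ell$ where $\ell>e^2$. It is everywhere at least $(\bar\ell-1)^2/(2e^2)$, where $\bar\ell=\min\{\ell,e^2\}$. Therefore
\begin{align}\label{eq:tails}
\E[\ln\ell^*;\Omega_0^c]\le2\bar R,\qquad\Pr(\Omega_0^c)\le\bar R,\qquad
\int(\bar\ell-1)^2\,d\pi\,d\varphi\le2e^2R .
\end{align}
On $\Omega_2$ we have $\zeta^2\le8\ln\ell^*$. Since $|d|\le2\zeta$,
\begin{align}\label{eq:far}
\E[\zeta^2;\Omega_2]\le16\bar R,\qquad\E[|d|^2;\Omega_2]\le64\bar R .
\end{align}
On $\Omega_1^+=\Omega_1\cap\{|Z|\ge|Z'|\}$ we have $\ell(u,Z)\le e^{|Z|^2/8}$. So, for every $f\ge0$,
\begin{align}\label{eq:dens}
\E[f(u,Z);\Omega_1^+]\le\int f(x,z)\,e^{|z|^2/8}\,\pi(dx)\varphi(dz).
\end{align}
The symmetric bound, for $(u',Z')$, holds on $\Omega_1\setminus\Omega_1^+$. In particular, $\E[\zeta^{20};\Omega_1]\le c$. H\"older's inequality, \eqref{eq:tails} and \eqref{eq:far} now give
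\begin{align}\label{eq:zeta}
\E[\zeta^2;\Omega_0^c]\le c\bar R^{9/10}.
\end{align}

\smallskip
{\bf step 3)} \emph{The main estimate.} Let $\Psi\in\mathcal A$. Let $a$ be any vector and $b$ any symmetric matrix, define $S$ by \eqref{eq:S}, and put $\Theta=\Psi(u')-\Psi(u)-a\cdot d$. We claim that
\begin{align}\label{eq:key}
\big|\E[\Theta;\Omega_2^c]\big|\le\beta\,|b|+c\sqrt{\bar R}\,\big(\|S\|_\pi+\|S\|_{\pi'}\big),
\qquad\beta=\sqrt R+\sqrt{R'}+c\bar R^{9/10}.
\end{align}

Consider $\Omega_1$ first. The function $\Psi$ is entire. Its Taylor series at $u$ and the Cauchy--Schwarz inequality give
\begin{align*}
\big|\Theta-\tfrac12d^\T b\,d\big|\le S(u)\Big(\sum_{k\ge1}\frac{|d|^{2k}}{L^kk!}\Big)^{1/2}\le S(u)\,e^{|d|^2/(2L)} .
\end{align*}
On $\Omega_1^+$, the right side is at most $S(u)e^{|Z|^2/16}$. By the Cauchy--Schwarz inequality, \eqref{eq:tails} and \eqref{eq:dens},
\begin{align*}
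\E\big[S(u)e^{|Z|^2/16};\Omega_1^+\big]\le\sqrt{\bar R}\,\|S\|_\pi\Big(\int e^{|z|^2/4}\,d\varphi\Big)^{1/2}=2^{r/4}\sqrt{\bar R}\,\|S\|_\pi .
\end{align*}
On $\Omega_1\setminus\Omega_1^+$ we expand at $u'$ instead. The quadratic term is at most $2|b|\zeta^2$, so by \eqref{eq:zeta} it contributes at most $c\bar R^{9/10}|b|$.

Next consider $\Omega_0$. Write $\Psi=\psi*\varphi$ with $\psi$ bounded, and define
\begin{align*}
A(x,z)=\psi(x+z)-\Psi(x)-a\cdot z-\tfrac12\langle b,zz^\T-I\rangle .
\end{align*}
By the Hermite expansion, $\int A(x,z)\,\varphi(dz)=0$, and $\int A(x,z)^2\varphi(dz)$ equals the right side of \eqref{eq:S} with $L$ replaced by one. It is therefore at most $S(x)^2$. Since $u+Z=u'+Z'$, the terms in $\psi$ cancel in $A(u,Z)-A(u',Z')$, and
\begin{align}\label{eq:cancel}
\Theta=A(u,Z)-A(u',Z')+\tfrac12\langle b,ZZ^\T-Z'Z'^\T\rangle .
\end{align}
By \eqref{eq:cov} and \eqref{eq:zeta}, the expectation of the last term on $\Omega_0$ is at most $(\sqrt R+\sqrt{R'}+c\bar R^{9/10})|b|$ in absolute value. For the first term, let $\vartheta(x,z)=\Pr(\Omega_0\,|\,u=x,Z=z)$. Since $A(x,\cdot)$ has mean zero,
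\begin{align*}
\E[A(u,Z);\Omega_0]=\int A\,(\vartheta\ell-1)\,d\pi\,d\varphi .
\end{align*}
The function $\vartheta$ vanishes where $\ell>e^2$. Hence $|\vartheta\ell-1|\le|\bar\ell-1|+(1-\vartheta)\bar\ell$. Moreover,
\begin{align*}
\int(1-\vartheta)^2\bar\ell^{\,2}\,d\pi\,d\varphi\le e^2\int(1-\vartheta)\ell\,d\pi\,d\varphi=e^2\Pr(\Omega_0^c).
\end{align*}
By \eqref{eq:tails} and the Cauchy--Schwarz inequality, $|\E[A(u,Z);\Omega_0]|\le3e\sqrt{\bar R}\,\|S\|_\pi$. The second term of \eqref{eq:cancel} is handled in the same way. This proves \eqref{eq:key}.

\smallskip
{\bf step 4)} \emph{The path.} We transport the mass of $\Omega_2$ and interpolate the remaining mass linearly. For $(p,\lambda,q)\in[0,1]^3$, define a probability law $\widetilde\nu$ and a vector $\delta$ by
\begin{align*}
\int f\,d\widetilde\nu&=\E\big[(1-\lambda)f(u)+\lambda f(u');\Omega_2^c\big]+\tfrac12\E\big[f(u+pd)+f(u+qd);\Omega_2\big],\\
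\delta&=\lambda\,\E[d;\Omega_2^c]+\tfrac12(p+q)\,\E[d;\Omega_2].
\end{align*}
Let $\nu$ be $\widetilde\nu$ translated by $-\delta$. Starting from $(0,0,0)$, raise $p$, then $\lambda$, then $q$ from $0$ to $1$, in three stages of unit duration. The parameters $p$ and $q$ move at unit speed. In the second stage, $\lambda=3s^2-2s^3$, where $s$ is the time elapsed in that stage. Since $\E d=0$, the vector $\delta$ vanishes at both ends. We obtain a regular path from $\pi$ to $\pi'$.

The required bound is unchanged if we translate $\Psi$ and the whole path together. So, at the instant considered, we may assume that $\nu=\widetilde\nu$. The motion of $\delta$ then contributes $-a\cdot\dot\delta$ to the derivative, where now $a=\E_\nu\nabla\Psi$ and $b=\E_\nu\nabla^2\Psi$. In the first stage, \eqref{eq:far} gives
\begin{align*}
|\langle\Psi,\dot\nu\rangle|=\tfrac12\big|\E[(\nabla\Psi(u+pd)-a)\cdot d;\Omega_2]\big|
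\le\sqrt{32\bar R}\,\big(\Var_\nu\nabla\Psi\big)^{1/2}\le\sqrt{\bar R}\,\|S\|_\nu .
\end{align*}
The third stage is the same. In the second stage, $\langle\Psi,\dot\nu\rangle=\dot\lambda\,\E[\Theta;\Omega_2^c]$. There $p=1$ and $q=0$, so $\nu\ge\frac12(1-\lambda)\pi$ and $\nu\ge\frac12\lambda\pi'$. Also $\dot\lambda\le6\min\{\sqrt\lambda,\sqrt{1-\lambda}\}$. Hence \eqref{eq:key} gives
\begin{align*}
|\langle\Psi,\dot\nu\rangle|\le\beta\dot\lambda\,|b|+c\sqrt{\bar R}\,\|S\|_\nu .
\end{align*}
In all three stages we may therefore take $\sigma=\kappa\beta\dot\lambda+c\sqrt{\tau\bar R}$. Since $\bar R<8c_0L^3\tau$ and $\tau^{2/5}=g^{1/3}$,
\begin{align*}
\int\sigma\le\big(\kappa+c\bar R^{2/5}+c\sqrt\tau\big)\big(\sqrt R+\sqrt{R'}\big)\le\big(\kappa+c_*g^{1/3}\big)\big(\sqrt R+\sqrt{R'}\big),
\end{align*}
where $c_*$ depends only on $r$, and not on $K$. Take $K\ge c_*+1$. Then \eqref{eq:small} gives $\kappa+c_*g^{1/3}\le1-g^{1/3}=1-\varepsilon^2$. \QEDB

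\medskip\noindent{\it Proof of Theorem~\ref{thm:dpi}:}
The case $F=0$ is trivial. Choose $c_r$ such that $K(1+c_r)^{2/3}\le c_r$. With $x=(g/\kappa)^{1/3}\le1$, condition \eqref{eq:cond} gives
\begin{align*}
\frac\kappa\rho+K\Big(\frac g\rho\Big)^{1/3}\le\frac{1+Kx(1+c_rx)^{2/3}}{1+c_rx}\le1 .
\end{align*}
After dividing $F$ by $\sqrt\rho$ and multiplying the inputs by $\sqrt\rho$, we may thus assume that $\rho=1$ and that \eqref{eq:small} holds.

\smallskip
{\bf step 1)} \emph{A coupling.} Draw $X\sim\xi$. Given $X$, draw $w$ from the posterior of the direct sensor with prior $P_1$ and observation $X$. Draw $w'$ in the same way with prior $P_2$. The pair $(w,X-w)$ has density $(x,z)\mapsto\frac{d\xi}{d(P_1*\varphi)}(x+z)$ with respect to $P_1\otimes\varphi$. So its divergence from $P_1\otimes\varphi$ equals $D(\xi\|P_1*\varphi)$, and $X-w$ has finite second moments. Let $m=\E(X-w)$, $u=w+m$ and $Z=X-u$. Define $m',u',Z'$ likewise. With $R$ as in Lemma~\ref{lem:path}, the chain rule gives
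\begin{align}\label{eq:chain}
D(\xi\|P_1*\varphi)=D(\law w\|P_1)+\tfrac12|m|^2+R .
\end{align}
The same identity holds for $P_2$ and the primed variables.

\smallskip
{\bf step 2)} \emph{The law $M$.} If $R=R'=0$, then $\pi*\varphi=\xi=\pi'*\varphi$, so $\pi=\pi'$. In that case take $M=\pi$ and the constant path below. Otherwise take the path of Lemma~\ref{lem:path}, starting at $s=0$. Choose $s_*$ so that the integral of $\sigma$ is at most $(1-\varepsilon^2)\sqrt R$ before $s_*$ and at most $(1-\varepsilon^2)\sqrt{R'}$ after $s_*$. Let $M=\nu_{s_*}$ and $\Lambda=\int_0^{s_*}\sigma$.

Let $s(t)=0$ for $t\le\varepsilon$. For $t\ge\varepsilon$, define $s(t)$ by $\int_0^{s(t)}\sigma=\Lambda(t^2-\varepsilon^2)/(1-\varepsilon^2)$. Let $\mu_t$ be $\nu_{s(t)}$ translated by $-(1-t)m$. This is a regular path from $\law w$ to $M$.

Let $\Psi=\psi*\varphi_{t/g}$ and $a=\E_{\mu_t}\nabla\Psi$. For $t<\varepsilon$,
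\begin{align*}
\langle\Psi,\dot\mu_t\rangle=a\cdot m\le\tfrac12\cI_{t,\mu_t}(\Psi)+\tfrac12\kappa|m|^2 .
\end{align*}
For $t>\varepsilon$ we have $t/g\ge L$, so $\Psi\in\mathcal A$. By Lemma~\ref{lem:path} and \eqref{eq:lower},
\begin{align*}
\langle\Psi,\dot\mu_t\rangle\le a\cdot m+\frac{2\Lambda t}{1-\varepsilon^2}[\Psi]_{\mu_t}
\le\tfrac12\cI_{t,\mu_t}(\Psi)+\tfrac12\kappa|m|^2+\frac{2\Lambda^2t}{(1-\varepsilon^2)^2}.
\end{align*}
The last term integrates over $[\varepsilon,1]$ to $\Lambda^2/(1-\varepsilon^2)\le R$. Since $\kappa\le1$, Lemma~\ref{lem:dyn} and \eqref{eq:chain} give \eqref{eq:middle} for $i=1$. For $i=2$, run the other part of the path backwards, from $\pi'$ to the same law $M$.

\smallskip
{\bf step 3)} \emph{The divergences.} Suppose that $D(P_1*\varphi\|P_2*\varphi)$ is finite, and take $\xi=P_1*\varphi$. Then \eqref{eq:middle} for $i=1$ forces $M^F=P_1^F$, and \eqref{eq:middle} for $i=2$ is the first inequality in \eqref{eq:dpi}. For the second, let $\xi$ be the minimizer in \eqref{eq:var} for the direct sensor, and use $M^F$ as a candidate in \eqref{eq:var} for $(P_1^F,P_2^F)$. \QEDB

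\medskip\noindent{\it Proof of Theorem~\ref{thm:main}:}
Here $F$ is the network matrix, and $g,\kappa_1,\kappa_2,\kappa$ are the gains of $\cJ$.

\smallskip
{\bf part 1)} For dependent data, an upper bound on Chernoff distances does not by itself give the required lower bound on the error probability. We therefore pass to a more informative experiment with independent blocks.

Fix $\delta\in(0,1)$, and choose $q\ge1$ with $\sum_{l\ge q}\|K_l\|\le\delta$. Let $F'$ be obtained from $F$ by setting $K_l=0$ for $l\ge q$. Then $\|F-F'\|\le\delta$, so $|Fw|^2\le(1+\delta)|F'w|^2+2\delta|w|^2$. Split the inputs into consecutive groups of size $p>q$, completing the last group with unused inputs. Each block row of $F'$ involves at most two groups.

Build a matrix $\widehat F$, acting on one group, as follows. Start from the full convolution matrix of $K_0,\ldots,K_{q-1}$, which has $p+q-1$ block rows. Multiply its first and last $q-1$ block rows by $\sqrt2$, multiply the result by $\sqrt{1+\delta}$, and append the rows of $\sqrt{2\delta}\,I$. Applying $|x+y|^2\le2|x|^2+2|y|^2$ to the rows that involve two groups, we get
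\begin{align*}
|Fw|^2\le\sum_{\rm groups}|\widehat Fw_{\rm group}|^2 .
\end{align*}
By the classical comparison, $\mathbb P_e(\cJ)$ is at least the MAP error for $\lceil N/p\rceil$ i.i.d.\ samples from $P_1^{\widehat F}$ or $P_2^{\widehat F}$. Chernoff's theorem then gives
\begin{align}\label{eq:block}
\Eup_\cJ\le p^{-1}\sup_\alpha B_\alpha\big(P_1^{\widehat F},P_2^{\widehat F}\big).
\end{align}

We have $g(\widehat F)\le2(1+\delta)g+2\delta$. Apart from $O(q^2)$ bounded blocks, the Gram matrix of $\widehat F$ is $(1+\delta)$ times the block Toeplitz autocorrelation matrix of the truncated response, plus $2\delta I$. Hence $\kappa_1(\widehat F)\to\kappa_1$ and $\kappa_2(\widehat F)\to\kappa_2$ if we let $p\to\infty$ and then $\delta\to0$. In this limit, $\limsup\kappa(\widehat F)\le\max\{\kappa,2g\}\le\kappa+g\le2\kappa$. The right side of \eqref{eq:cond} for $\widehat F$ thus has upper limit at most
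\begin{align*}
\kappa+g+2c_r\,g^{1/3}\kappa^{2/3}\le\kappa+(1+2c_r)\,g^{1/3}\kappa^{2/3}<\overline\rho(\cJ).
\end{align*}
So, for suitable $\delta$ and $p$, Theorem~\ref{thm:dpi} applies to $\widehat F$ with $\rho=\overline\rho(\cJ)$. Together with \eqref{eq:block}, this proves part 1.

\smallskip
{\bf part 2)} We use the Bhattacharyya bound $\mathbb P_e(\cJ)\le\exp(-B_{1/2}(P_1^F,P_2^F))$, with $P_1=\delta_0$.

If $\rho<\kappa_1$, let $P_2=\delta_m$, where $m$ is a unit top right singular vector of $T(1)$. Then $B_{1/2}(P_1^F,P_2^F)=|\sum_iF_im|^2/8$. By \eqref{eq:gram}, $\Elo_\cJ\ge\kappa_1/8>\rho/8=\Edir(\rho)$.

If $\rho<\kappa_2$, let $X$ be a limit point, as $N\to\infty$, of the matrices in Lemma~\ref{lem:tensor}. By \eqref{eq:gram}, $N^{-1}|\sum_iF_iXF_i^\T|^2\to\kappa_2^2$. Let $P_2=\cN(0,sX)$. For $x\ge0$, the function
\begin{align*}
f_\alpha(x)=B_\alpha\big(\cN(0,1),\cN(0,1+x)\big)=\tfrac12\big[\ln(1+\alpha x)-\alpha\ln(1+x)\big]
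\end{align*}
has derivative $\alpha(1-\alpha)x/(2(1+\alpha x)(1+x))$. So $f_\alpha(x)\le x^2/16$ and $f_{1/2}(x)\ge x^2/(16(1+x)^2)$. The eigenvalues of $\sum_iF_iXF_i^\T$ are at most $\sigma_v^{-2}\|T\|_\infty^2$. Summing over eigenvalues gives
\begin{align*}
\Edir(\rho)\le\frac{s^2\rho^2}{16},\qquad
\Elo_\cJ\ge\frac{s^2\kappa_2^2}{16\,(1+s\sigma_v^{-2}\|T\|_\infty^2)^2}.
\end{align*}
It remains to take $s$ small. \QEDB

\medskip\noindent{\it Proof of Theorem~\ref{thm:exact}:}
For the two inequalities, we may rescale so that $\rho=1$ and assume that $F\ne0$. Then $g(F)\le1$ and $\gamma_k\le1$ for all $k$.

\smallskip
{\bf part 1)} After a translation, $Q=\cN(0,\Sigma)$. We may assume that $D(P*\varphi\|Q*\varphi)<\infty$, which implies that $P$ has finite second moments. Let $(X_t)_{0\le t\le1}$ be a Brownian motion with $X_0\sim Q$. Reweight its law by $f(X_1)$, where $f=d(P*\varphi)/d(Q*\varphi)$. We apply F\"ollmer's theorem \cite{Fol,Leh} conditionally on $X_0$. It states that, under the new law, $X$ is a Brownian motion with drift $u_t=\E[X_1-X_t|X_t]/(1-t)$, and that
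\begin{align}\label{eq:follmer}
D(P*\varphi\|Q*\varphi)=D(\law X_0\|Q)+\tfrac12\int_0^1\E|u_t|^2\,dt .
\end{align}

The reweighting gives $X_1$ the law $P*\varphi$. It does not change the law of $X_t$ given $X_1$, which is $\cN(A_tX_1,(1-t)A_t)$ with $A_t=(\Sigma+tI)(\Sigma+I)^{-1}$. Since $A_t\succeq tI$, the matrix
\begin{align*}
\Sigma_t=A_t^2+(1-t)A_t-tI=(A_t-tI)(A_t+I)
\end{align*}
is positive semidefinite. Let $\mu_t=\law(A_tw)*\cN(0,\Sigma_t)$, where $w\sim P$. This is a regular path with $\mu_1=P$, and $X_t\sim\mu_t*\varphi_t$.

Fix $t\in(0,1)$. Since $g(F)\le1$, each test function in Lemma~\ref{lem:dyn} can be written as $\Psi=\psi*\varphi_t$ with $\psi\in C_b^\infty$. By It\^o's formula, $\E\psi(X_s)$ has derivative $\E[\frac12\Delta\psi(X_s)+u_s\cdot\nabla\psi(X_s)]$. This expression is continuous in $s<1$, by the formula for $u_s$. On the other hand, $X_s\sim\mu_s*\varphi_s$, so the derivative at $s=t$ equals $\frac12\E\Delta\psi(X_t)+\langle\Psi,\dot\mu_t\rangle$. Therefore
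\begin{align*}
\langle\Psi,\dot\mu_t\rangle=\E[u_t\cdot\nabla\psi(X_t)]\le\tfrac12\E|\nabla\psi(X_t)|^2+\tfrac12\E|u_t|^2\le\tfrac12\cI_{t,\mu_t}(\Psi)+\tfrac12\E|u_t|^2 ,
\end{align*}
where the last step uses \eqref{eq:hermite}. Lemma~\ref{lem:dyn} and \eqref{eq:follmer} prove part 1.

\smallskip
{\bf part 2)} Let the $w_i$ have law $Q$. The score $V(Y)=\E[\sum_ih(w_i)|Y]$ is bounded and centered, and $J_F=\Var V(Y)$. Apply Lemma~\ref{lem:proj} with $t=1$ and $\mu=Q$, and write $\Psi=\psi*\varphi$ with $\psi$ bounded. Let $y=w_1+z$, where $z\sim\varphi$ is independent of $w_1$. Then
\begin{align*}
J_F=\E\Big[V(Y)\sum_ih(w_i)\Big]=N\int h\Psi\,dQ=N\,\E\big[\E[h(w_1)|y]\,\psi(y)\big]\le N\sqrt{J_1\Var\psi(y)} .
\end{align*}
By \eqref{eq:hermite} and \eqref{eq:proj},
\begin{align*}
\Var\psi(y)=\Var_Q\Psi+\sum_{k\ge1}\frac{\E_Q|\nabla^k\Psi|^2}{k!}\le\frac1N\Big(\Var\Xi_0+\sum_{k\ge1}\frac{\E|\Xi_k|^2}{k!}\Big)=\frac{J_F}N .
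\end{align*}
Hence $J_F\le NJ_1$.

\smallskip
{\bf Sharpness.} Let $m$ be a unit vector with $|\sum_iF_im|^2=N\kappa_1(F)$, and let $X$ be as in Lemma~\ref{lem:tensor}. In part 1, take $Q=\delta_0$. The ratio of the left side to the right side is $\kappa_1(F)/\rho$ for $P=\delta_m$. For $P=\cN(0,sX)$, it tends to $\kappa_2(F)^2/\rho^2$ as $s\to0$. In part 2, the families $\cN(\theta m,sI)$ and $\cN(0,sI+\theta X)$ give the same two limiting ratios as $s\to0$. Their scores can be approximated in $L^2(Q)$ by bounded centered functions, and both Fisher informations are continuous in $h\in L^2(Q)$. \QEDB

\medskip\noindent{\it Proof of Theorem~\ref{thm:cut}:}
For part 1, apply $W$ to the cutset measurements. This yields at least $N-d$ of the inputs, corrupted by independent Gaussian noise whose covariance is at most $\sigma_v^2\|W\|_\infty^2I$. Add independent noise to make the covariance equal to this bound. We have then simulated a direct sensor with SNR $\sigma_v^{-2}\|W\|_\infty^{-2}$. By Theorem~\ref{thm:main},
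\begin{align*}
\Elo_\cC\ge\Edir\big(\sigma_v^{-2}\|W\|_\infty^{-2}\big)\ge\Edir(\overline\rho(\cP))\ge\Eup_\cP .
\end{align*}
For part 2, Theorem~\ref{thm:main} and \eqref{eq:blackwell} let us choose $\rho$ with $\rho^*(\cC)<\rho<\kappa(\cP)$. The Gaussian pair given by part 2 of Theorem~\ref{thm:main} satisfies $\Elo_\cP>\Edir(\rho)\ge\Eup_\cC$. \QEDB

\medskip\noindent{\it Proof of Corollary~\ref{cor:siso}:}
Let $\lambda_-$ and $\lambda_+$ be the minimum and maximum of $\sigma_v^{-2}|T_\cC|^2$ on the unit circle. If $d$ is the relative degree of $T_\cC$, then $W=z^{-d}/T_\cC$ is stable and causal, and $\sigma_v^{-2}\|W\|_\infty^{-2}=\lambda_-$. Moreover, $g(\cP)\le\lambda_+\|T_s\|_2^2$ and $\lambda_-\kappa_s\le\kappa(\cP)\le\lambda_+\kappa_s$. Both claims now follow from Theorem~\ref{thm:cut}. \QEDB

\medskip\noindent{\it Proof of Proposition~\ref{prop:line}:}
By Theorem~\ref{thm:main}, it suffices to show that $g/\kappa_2\to0$. Let $f=|H|^2/\|H\|_\infty^2$, and let integrals denote averages over the unit circle. Then $g/\kappa_2=\int f^d/(\int f^{2d})^{1/2}$. Let $p_\delta$ be the fraction of the circle on which $f>1-\delta$. By the Cauchy--Schwarz inequality,
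\begin{align*}
\frac{g}{\kappa_2}\le\sqrt{p_\delta}+\frac{(1-\delta)^d}{\sqrt{p_{\delta/2}}\,(1-\delta/2)^d}.
\end{align*}
Since $f$ is real analytic and not constant, $p_\delta\to0$ as $\delta\to0$. Letting $d\to\infty$ and then $\delta\to0$ proves the first claim.

For the line, $T_d(z)=c^{d-1}(z+a)^{-d}$, and $|{-e^{\mathrm i\theta}}+a|^2=(1-a)^2+2a(1-\cos\theta)$. Laplace's method gives
\begin{align*}
\|T_d\|_4^4=(1+o(1))\,\|T_d\|_\infty^4\sqrt{\frac{(1-a)^2}{8\pi ad}} .
\end{align*}
The ratio $|T_d(1)|/\|T_d\|_\infty$ is exponentially small, so $\kappa=\kappa_2$ for large $d$. This proves \eqref{eq:line}. \QEDB

\end{document}
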